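# The number of linear functionals needed for exact variable selection in sparse nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables is observed once in Gaussian white noise. It is a sum of $s$ smooth $k$-variate components out of $N=\binom dk$ possible ones, with $k$ fixed or growing. We ask how many sequentially chosen linear functionals of the observation are needed to identify the nonzero components. We find this number, with its sharp constant, from the selection boundary up to signals so strong that $s$ functionals suffice up to logarithmic factors. Near the boundary it is less than $13.4\%$ of the number of coefficients in the usual minimax statistics. Well above the boundary it is asymptotic to $2(1+\tau)\tau^{-2}N\log s$, where $\tau$ is a signal-to-noise ratio per coefficient. Although different components produce independent data, querying them separately is not optimal: in the latter regime it costs twice as much when $\tau\to0$.

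*2020 MSC:* Primary 62G10; Secondary 62G20, 62L05.

## 1. Introduction

Let $f\in L_2([0,1]^d)$ be observed in the white noise model $X_\varepsilon=f+\varepsilon W$. The observation is itself a function. It assigns to a test function $\phi$ a normal variable $X_\varepsilon(\phi)$ with mean $(f,\phi)$, and $\operatorname{cov}(X_\varepsilon(\phi),X_\varepsilon(\phi'))=\varepsilon^2(\phi,\phi')$.

Following Stepanova and Turcicova [15], suppose that
$$f(\mathbf t)=\sum_{u}\eta_uf_u(\mathbf t_u).$$
Here $u$ runs over the $N=\binom dk$ subsets of $\{1,\dots,d\}$ of size $k$, and $f_u$ integrates to zero in each of its variables. The component $u$ is *active* if $\eta_u=1$ and *inactive* if $\eta_u=0$. About $s=\lfloor N^{1-\beta}\rfloor$ components are active, where $\beta\in(0,1)$.

The signal strength at which $\eta=(\eta_u)$ can be recovered exactly was found in [15]. The case $k=1$ is treated in [3, 9], and components of several orders in [16]. These papers place no limit on the number of values $X_\varepsilon(\phi)$ that a selector may use, and their selectors compute a growing number of Fourier coefficients for every $u$. We call one evaluation $X_\varepsilon(\phi)$ a *query*, and ask how many queries exact selection needs. Each test function may depend on the earlier answers. There is only one realization of the noise, so repeating a query is useless.

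A simpler model suggests an answer. Take $N$ independent streams of observations, of which $s$ have law $\mathcal N(0,1+\tau)$ and the others $\mathcal N(0,1)$. The two Kullback–Leibler divergences between these laws are
$$K_{01}=\tfrac12\Big(\log(1+\tau)-\frac{\tau}{1+\tau}\Big),\qquad K_{10}=\tfrac12\big(\tau-\log(1+\tau)\big).$$
For fixed $\tau$, Malloy and Nowak [12] showed that sequential procedures treating each stream separately need about $N\log s/K_{01}$ observations, and that this many suffice.

In the functional model, well above the selection boundary, we recover this formula when each query concerns one component. For general queries, however, the answer is
$$\frac{N\log s}{K_{01}+K_{10}}.\tag{1}$$
The saving comes from first querying sums over several components, and then using the answers as the coefficients of one further test function per component. A new information inequality (Lemma 5) shows that nothing more can be saved. Near the boundary, (1) is replaced by the value of an extremal problem, which we solve.

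Screening followed by closer inspection, with the resulting change from $\log N$ to $\log s$, is familiar in adaptive sensing [4, 6, 12, 13]. There, as in [2, 5], each measurement has fresh noise. Adaptive linear measurements of one fixed vector are studied in [8, 14], which give orders of magnitude for the recovery of individually large coordinates. In our problem every coefficient of an active component may be far below the noise level. We borrow from this literature the bisection search (see [13]) and the device of adding one random element to the support (see [2, 4]). Estimation of a norm by random projections is also standard [1].

### 1.1 Regularity conditions

List the points $\ell_1,\ell_2,\dots$ of $(\mathbb Z\setminus\{0\})^k$ by nondecreasing Euclidean norm. Let $\phi_{uj}$ be the real trigonometric basis function of $\mathbf t_u$ with frequency $\ell_j$, and write $f_u=\sum_j\theta_{uj}\phi_{uj}$. Fix $\sigma>0$ and put $c_j=(2\pi|\ell_j|)^\sigma$. As in [15], the coefficient sequence of each active component lies in
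$$\Theta(r)=\Big\{\theta:\ \sum_jc_j^2\theta_j^2\le1,\ \sum_j\theta_j^2\ge r^2\Big\},\qquad r=r_\varepsilon\le1/c_1 .$$
The normalized empirical coefficients are
$$Y_{uj}=X_\varepsilon(\phi_{uj})/\varepsilon=\mu_{uj}+\xi_{uj},\qquad \mu_{uj}=\eta_u\theta_{uj}/\varepsilon,$$
with independent standard normal $\xi_{uj}$.

Either $k$ is fixed and $\alpha=2\sigma/k$, or $k\to\infty$ and $\alpha=0$. Expressions in $\alpha$ are extended to $\alpha=0$ by continuity. Define
$$D=\#\{j:c_jr\le1\},\quad \rho=\frac{r^2}{\varepsilon^2D},\quad z_0=(1+\alpha)^{1/\alpha},\quad z_\infty=(1+2\alpha)^{1/\alpha},\quad \tau=\frac{\rho}{z_0}.$$
We assume throughout that
$$N\to\infty,\qquad D^{1/k}\to\infty,\qquad \log N\le D^{1/3}.\tag{A}$$

The assumptions of [15] give $k+\log N=o(\log\varepsilon^{-1})$, and they imply (A) whenever $\tau\le N$. Indeed, put $\varrho=r^{-1/\sigma}/(2\pi\sqrt k)\ge1$. Comparison with a cube and with the volume of a ball gives
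$$\varrho^k\le D\le(5\varrho)^k.\tag{2}$$
Since $\varepsilon^{-2}=\rho D(4\pi^2k\varrho^2)^\sigma$, we get $\varrho^{k+2\sigma}\ge\varepsilon^{-2+o(1)}$, and (A) follows. Condition (A) also allows $d$ to be a power of $1/\varepsilon$.

### 1.2 Problem statement

An *$m$-query selector* chooses at most $m$ test functions in turn, receives the value of $X_\varepsilon$ at each, and returns $\hat\eta\in\{0,1\}^N$. Its choices may be randomized and may depend on earlier answers. The test functions lie in a finite-dimensional subspace of $L_2([0,1]^d)$ that the selector fixes in advance. The dimension is unrestricted; this convention only serves to define all possible answers simultaneously.

Let $\mathcal H$ be any class with $\{|\eta|=s\}\subseteq\mathcal H\subseteq\{|\eta|\le2s\}$, where $|\eta|=\sum_u|\eta_u|$. The minimax Hamming risk over $m$-query selectors is
$$R(m)=\inf_{\hat\eta}\ \sup_{\eta\in\mathcal H}\ \sup_{\theta_u\in\Theta(r)}\mathrm E|\hat\eta-\eta| .$$
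Exact selection means $R(m)\to0$.

Put $a^2=(2\varepsilon^4)^{-1}\inf_{\theta\in\Theta(r)}\sum_j\theta_j^4$. The condition for exact selection found in [15], and shown there to be sharp when queries are unlimited, is
$$\liminf\frac{a}{\sqrt{\log N}}>\sqrt2\,\big(1+\sqrt{1-\beta}\big).\tag{B}$$
Under (B), we seek the smallest $m$ for which $R(m)\to0$.

### 1.3 Notation

Limits are taken as $\varepsilon\to0$, and $c$ denotes positive constants. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put
$$g(p)=2p-p^2,\qquad \psi(y)=-\tfrac12\big(y+\log(1-y)\big),$$
so that $K_{01}=\psi(\tau/(1+\tau))$. A set of components is *occupied* if it contains an active one, and *empty* otherwise. An event is *negligible* if its probability is $o(N^{-3})$ uniformly in $\eta$ and $\theta$. The loss is at most $N$, so $O(N)$ negligible events contribute $o(1)$ to the risk.

## 2. Construction of an exact selector

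Let $w(y)=(1-y^\alpha)/\alpha$. Let $\mathcal X$ be the set of square integrable probability densities $x$ on $(0,\infty)$ with bounded support and $\int wx\ge0$. This is the limiting form of $\Theta(r)$ under the scaling $\theta_j^2=\varepsilon^2\rho\,x(j/D)$. Define
$$F(q)=\sup_{\substack{0\le p\le1\\ \int p\le q}}\ \inf_{x\in\mathcal X}\int_0^\infty g(p(y))\,x^2(y)\,dy.\tag{3}$$
Here $p(y)$ is the number of queries per component spent on a frequency of rank about $yD$. Taking $p\equiv1$ gives the classical extremal problem of signal detection [10], with value
$$F_\infty=\frac{2(1+\alpha)}{(1+2\alpha)z_\infty}.$$

To solve (3), take $\lambda\ge0$. For $0<t\le1$, let $b=b(t)\ge1$ be the root of
$$b-b^{-3}=\lambda w(t).$$
Put $A=\int_0^1b$, and define $z=z_\lambda>1$ by $w(1/z)=A^{-1}\int_0^1wb$. For $\lambda=0$ this is the number $z_0$ above. Set
$$x_\lambda(y)=\frac{b(y/z)}{zA},\qquad p_\lambda(y)=1-b(y/z)^{-2},\qquad 0<y\le z,$$
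with both functions zero for $y>z$, and
$$q_\lambda=z\int_0^1(1-b^{-2}),\qquad F_\lambda=\frac1{zA^2}\int_0^1(b^2-b^{-2}).\tag{4}$$
Lemma 6 shows that $F(q_\lambda)=F_\lambda$, and that this determines the inverse $F^{-1}$ on $[0,F_\infty)$.

Our statistics use the following weights, for fixed $z>1$:
$$w_j=\frac{k}{2\sigma}(1-c_j^2r^2),\qquad \omega_j=\omega_j(z)=\Big(1+\frac{w_j}{|w(z)|}\Big)_+ .$$
On $\Theta(r)$ we have $\sum_jw_j\theta_j^2\ge0$. Hence every active $u$ satisfies
$$\mathcal E_u:=\sum_j\omega_j\mu_{uj}^2\ \ge\ \sum_j\mu_{uj}^2\ \ge\ \rho D.\tag{5}$$

Both selectors below divide the components into groups, flag some groups, and inspect only the flagged ones. An incomplete last group is always flagged. A selector that is about to exceed its budget stops and returns zero. The constants are chosen in the proof of Theorem 1.

**Selector I (for $a\asymp\sqrt{\log N}$).** Fix $\lambda>0$, a small $\delta>0$, and a large power of two $G$. Use the weights $\omega_j(z_\lambda)$, and only the indices $j$ with $\omega_j>0$. Let $p_j$ be $\max(p_\lambda(j/D),\delta)$ rounded up to a multiple of $1/G$.

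Choose an orthogonal projection $\Pi_j$ in $\mathbb R^G$ whose diagonal entries equal $p_j$ and whose other entries are at most $\vartheta=3\sqrt{(\log G)/G}$ in absolute value. To see that one exists, project onto $Gp_j$ randomly chosen rows of a Hadamard matrix. By Hoeffding's inequality for sampling without replacement [7], a given entry violates the bound with probability at most $2G^{-9/2}$.

Split the components at random into groups of size $G$. Within a group, write $Y_j=(Y_{uj})_u$.

1. Obtain $\hat Y_j=\Pi_jY_j$ for each $j$, using $Gp_j$ queries.
2. For each $u$ in the group, make one query at $\sum_j\omega_jg(p_j)^{-1}\hat Y_{uj}\phi_{uj}$. This gives
$$T_u=\sum_j\frac{\omega_j}{g(p_j)}\big(2\hat Y_{uj}Y_{uj}-\hat Y_{uj}^2-p_j\big).$$
Flag the group if $\max_uT_u>\delta\rho D$.
3. In flagged groups, apply the usual weighted chi-square test. That is, with $\omega_j=\omega_j(z_\infty)$, select $u$ if
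$$\sum_j\omega_j(Y_{uj}^2-1)>2(1+\delta)\Big(\log N\sum_j\omega_j^2\Big)^{1/2}.\tag{6}$$

**Selector II (for $a/\sqrt{\log N}\to\infty$).** Use the weights $\omega_j(z_0)$ and put $\Omega=\sum_j\omega_j$. A *probe* of a set $\mathcal B$ of components is the test function
$$\varepsilon^{-1}(|\mathcal B|\Omega)^{-1/2}\sum_{u\in\mathcal B}\sum_j\sqrt{\omega_j}\,\zeta_{uj}\phi_{uj},$$
with newly generated standard normal $\zeta_{uj}$. Given the data, the values of $X_\varepsilon$ at different probes are independent. A probe of $\mathcal B$ has law $\mathcal N(0,V_{\mathcal B})$, where
$$V_{\mathcal B}=|\mathcal B|^{-1}\sum_{u\in\mathcal B}V_u,\qquad V_u=\Omega^{-1}\sum_j\omega_jY_{uj}^2.$$

Fix constants $\gamma',K,\delta,G$ and put
$$B=\max(1,\lfloor\tau/K\rfloor),\quad \bar\tau=\tau/B,\quad H=(1+\bar\tau)\bar\tau^{-2}\log N,\quad L=\lceil2\gamma'GH\rceil .$$
Split the components into $\lceil N/B\rceil$ *buckets* of size at most $B$, and the buckets into groups of $G$. For each bucket generate probes $\varphi_{1\mathcal B},\dots,\varphi_{L\mathcal B}$, without querying them.

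1. In each group, query $Z_i=X_\varepsilon(\sum_{\mathcal B}\varphi_{i\mathcal B})$ for $i=1,\dots,L$.
2. For each bucket, query $T_{\mathcal B}=X_\varepsilon(\sum_iZ_i\varphi_{i\mathcal B})$. Flag the group if $\max_{\mathcal B}T_{\mathcal B}>(1+2\delta\bar\tau)L$.
3. Test each bucket of a flagged group with $\lceil C_1H\rceil$ new probes, where $C_1$ is a large constant. The test is positive if the mean square of the answers exceeds $1+\bar\tau/2$. Halve each positive set and test both halves in the same way, continuing down to singletons. Select the positive singletons.

## 3. Main results

All results hold both for fixed $k$ and for $k\to\infty$.

### 3.1 The case of general queries

For fixed $\gamma\in(0,1-\beta]$ define
$$\kappa_\varepsilon=\frac{4\gamma\log N}{\rho^2D},\qquad m_\varepsilon(\gamma)=(1+\tau)\,ND\,F^{-1}(\kappa_\varepsilon),\qquad m^*_\varepsilon=m_\varepsilon(1-\beta).$$
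Lemma 8 gives $a^2\sim\rho^2DF_\infty/2$. So (B) implies $\limsup\kappa_\varepsilon<F_\infty/4$, and $m_\varepsilon(\gamma)$ is well defined.

**Theorem 1.** *Assume (A), (B) and $\tau=o(N^\beta/\log N)$. If $\liminf m/m_\varepsilon(\gamma)>1$, then $R(m)=o(N^{1-\beta-\gamma})$. In particular, exact selection is possible when $\liminf m/m_\varepsilon^*>1$.*

The matching lower bound allows arbitrary test functions and any number of rounds.

**Theorem 2.** *Assume (A) and (B). If $\limsup m/m_\varepsilon(\gamma)<1$, then $R(m)/N^{1-\beta-\gamma}\to\infty$. In particular, $R(m)\to\infty$ when $\limsup m/m_\varepsilon^*<1$.*

**Remark 1.** The statistics of [15], tuned to the radius $r$, involve $(1+o(1))z_\infty ND$ coefficients. If $a\asymp\sqrt{\log N}$, then $\tau\to0$, and Lemma 6 gives
$$\limsup\frac{m_\varepsilon^*}{z_\infty ND}\le1-\frac{\sqrt3}2<0.134$$
for all $k$, $\sigma$ and $\beta$. Thus the required fraction stays small however closely the selection boundary is approached.

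**Remark 2.** If $a/\sqrt{\log N}\to\infty$, Lemma 6 gives
$$m_\varepsilon^*\sim\frac{2(1+\tau)}{\tau^2}\,N\log s,$$
which is (1). For fixed $k$,
$$\tau\sim2^k\pi^{k/2}\,\Gamma(1+k/2)\,(1+2\sigma/k)^{-k/(2\sigma)}\,r^{2+k/\sigma}\varepsilon^{-2}.$$
So $\tau\asymp1$ corresponds to the estimation rate $r\asymp\varepsilon^{2\sigma/(2\sigma+k)}$. When $\tau/\log N\to\infty$, only $o(N)$ queries are needed.

### 3.2 The case of separate queries

Let $R_{\rm sep}(m)$ be the minimax risk when each test function must lie in the span of $\{\phi_{uj}\}_j$ for a single $u$. The choice of $u$ and of the function may still depend on all earlier answers.

**Theorem 3.** *Assume (A), $a/\sqrt{\log N}\to\infty$ and $\tau=O(1)$. Put $m^{\rm sep}_\varepsilon=N\log s/K_{01}$. Then $R_{\rm sep}(m)\to0$ if $\liminf m/m^{\rm sep}_\varepsilon>1$, and $R_{\rm sep}(m)\to\infty$ if $\limsup m/m^{\rm sep}_\varepsilon<1$.*

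Consequently
$$\frac{m_\varepsilon^{\rm sep}}{m_\varepsilon^*}\sim\frac{\tau^2}{(1+\tau)\log(1+\tau)-\tau}\ge2,$$
and the ratio tends to $2$ as $\tau\to0$.

### 3.3 The case of very strong signals

Beyond the range of Theorem 1, the number of queries is $s$ up to logarithmic factors.

**Theorem 4.** *Assume (A). If $\liminf\tau N^{-\beta}\log N>0$, then $R(m)\to0$ for some $m=O(s\log^2N)$. For any $\tau$, if $\limsup m/s<1$, then $\liminf R(m)/s>0$.*

**Remark 3.** We do not determine the exact order in this last case. Our selectors use $r$, $\sigma$ and $\beta$, and the results count queries rather than arithmetic operations.

## 4. Numerical illustration

Take $k=2$ and $\sigma=1$, as in the simulations of [15]. Then $w(t)=1-t$, $z_\infty=3$ and $F_\infty=4/9$. The integrals in (4) become elementary under the substitution $\lambda\,dt=-(1+3b^{-4})\,db$. As $a/\sqrt{\log N}$ decreases to the boundary in (B), the fraction in Remark 1 has the following limits.

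| $\beta$ | $\to0$ | $1/2$ | $3/4$ |
|---|---|---|---|
| $m_\varepsilon^*/(z_\infty ND)$ | $0.081$ | $0.054$ | $0.034$ |

These are values of the asymptotic formula, not simulation results.

## 5. Proof of Theorems

For a standard normal vector $\xi$, a symmetric matrix $M$, any $t>0$ and either sign,
$$\mathrm P\big(\pm(\xi^\top M\xi-\operatorname{tr}M)>2\|M\|_F\sqrt t+2\|M\|t\big)\le e^{-t}.\tag{7}$$
For nonnegative definite $M$ this is Lemma 1 of [11]. The same proof covers indefinite $M$, because $\log\mathrm Ee^{y(\xi_1^2-1)}\le y^2/(1-2|y|)$ for $|y|<1/2$. We also use the Chernoff bound
$$\mathrm P\big(\chi_L^2\le(1-y)L\big)\le e^{-L\psi(y)}\le e^{-Ly^2/4},\qquad0<y<1.\tag{8}$$

**Lemma 5.** *Let $Y\in\mathbb R^n$ have law $P=\mathcal N(0,I)$ or $Q=\mathcal N(0,I+\operatorname{diag}(v_j))$, with $v_j\ge0$. A randomized procedure makes a bounded number of adaptive linear queries to $Y$. Let $\mathcal T$ consist of its randomization and the answers, and let $\Pi$ be the projection onto the span of the queries. With $\Delta=\operatorname{diag}(v_j/(1+v_j))$,*
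$$\mathrm{KL}(P^{\mathcal T}\|Q^{\mathcal T})\le\operatorname{tr}\psi(\Delta)-\mathrm E_P\operatorname{tr}\psi\big(\Delta^{1/2}(I-\Pi)\Delta^{1/2}\big)\le\frac14\sum_j\frac{v_j^2}{1+v_j}\,\mathrm E_P\,g(\Pi_{jj}).$$

*Proof.* By Gram–Schmidt we may take the queries orthonormal. Induction then shows that, under $P$, each new answer is standard normal given the past. It also shows that, given $\mathcal T$, the vector $(I-\Pi)Y$ is standard normal on $\ker\Pi$.

We have $dQ/dP\propto\exp(Y^\top\Delta Y/2)$. Under $Q$, the conditional law of $Y$ given $\mathcal T$ is therefore normal on the same affine subspace. Its precision is $I-\Delta_\perp$, where $\Delta_\perp$ is the compression of $\Delta$ to $\ker\Pi$. The divergence between the two conditional laws is $\operatorname{tr}\psi(\Delta_\perp)$ plus a nonnegative term from their means.

The nonzero eigenvalues of $\Delta_\perp$ are those of $\Delta^{1/2}(I-\Pi)\Delta^{1/2}$. Since $\mathrm{KL}(P\|Q)=\operatorname{tr}\psi(\Delta)$, the chain rule gives the first inequality.

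By convexity, $\operatorname{tr}\psi(M)\ge\sum_j\psi(M_{jj})$. For $y=v_j/(1+v_j)$ and $p=\Pi_{jj}$,
$$\psi(y)-\psi((1-p)y)=\int_{(1-p)y}^y\frac{t\,dt}{2(1-t)}\le\frac{y^2g(p)}{4(1-y)}=\frac{v_j^2\,g(p)}{4(1+v_j)}.$$
This gives the second inequality. ∎

For $z>1$ put $\omega_z(y)=(1+w(y)/|w(z)|)_+$.

**Lemma 6.** *We have $F(q_\lambda)=F_\lambda$, and $F_\lambda$ takes every value in $[0,F_\infty)$. On this interval $F$ has a continuous inverse, which satisfies*
$$F^{-1}(\kappa)\sim z_0^2\kappa/2\quad(\kappa\to0),\qquad F^{-1}(\kappa)\le z_\infty\big(1-\sqrt{1-\kappa/F_\infty}\big).$$
*Moreover, for $\lambda>0$,*
$$\int_0^{z_\lambda}\frac{\omega_{z_\lambda}^2}{g(p_\lambda)}=\frac1{F_\lambda},\qquad\int\omega_{z_0}=z_0,\qquad\int\omega_{z_\infty}=\int\omega_{z_\infty}^2=\frac1{F_\infty}.\tag{9}$$

*Proof.* The identity $w(y/z)=w(1/z)+z^{-\alpha}w(y)$ gives $\omega_z(y)=w(y/z)_+/w(1/z)$. For $z=z_\lambda$ it also gives $\int wx_\lambda=0$, so that $x_\lambda\in\mathcal X$ and $\int\omega_zx_\lambda=1$.

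By the equation for $b$, the function $g(p_\lambda)x_\lambda$ is a multiple of $\omega_z$. Integrating against $x_\lambda$ shows that the multiple is $\int g(p_\lambda)x_\lambda^2=F_\lambda$. This proves the first identity in (9). The others follow from $\int_0^1w=1/(1+\alpha)$ and $\int_0^1w^2=2/((1+\alpha)(1+2\alpha))$.

Every $x\in\mathcal X$ has $\int\omega_zx\ge1$. The Cauchy–Schwarz inequality and (9) give $\int g(p_\lambda)x^2\ge F_\lambda$. In the other direction,
$$g(p)b^2\le2p+(b-1/b)^2,\tag{10}$$
because the difference of the two sides is $(pb-b+1/b)^2$. Equality holds at $p=1-b^{-2}$. Thus $p_\lambda$ maximizes $\int g(p)x_\lambda^2$ subject to $\int p\le q_\lambda$, and $F(q_\lambda)=F_\lambda$.

Since $\lambda w\le b\le1+\lambda w$, the quantity $F_\lambda$ is continuous in $\lambda$, vanishes at $0$, and tends to $F_\infty$ as $\lambda\to\infty$. Also $x_\lambda\to x_\infty:=F_\infty\omega_{z_\infty}$ in $L_2$. Hence $\int wx_\infty=0$ and $F\le\int x_\infty^2=F_\infty$. The function $F$ is concave, nondecreasing and continuous at zero. It is therefore continuous and strictly increasing until it reaches $F_\infty$.

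As $\lambda\to0$, we have $(1-b^{-2})/\lambda\to w/2$, and this ratio is at most $w$. Since $b^2-b^{-2}=(1+b^2)(1-b^{-2})$, dominated convergence gives $F_\lambda/q_\lambda\to2/z_0^2$.

Finally, take $p$ constant on $(0,z_\infty)$. The Cauchy–Schwarz inequality gives $F(pz_\infty)\ge g(p)F_\infty$, which is the stated upper bound on $F^{-1}$. ∎

**Lemma 7.** *Under (A), $w_{\lceil yD\rceil}\to w(y)$ for each $y>0$, and also in $L_2$ on bounded intervals. Moreover $w_1=O(\log D)$.*

*Proof.* For $t>k$, let $n(t)$, $n_1(t)$ and $n_2(t)$ be the sums of $1$, $t-|\ell|^2$ and $l_1^2$ over the points $\ell=(l_1,\dots,l_k)\in(\mathbb Z\setminus\{0\})^k$ with $|\ell|^2\le t$. Then $n_1'=n$ almost everywhere, and $tn=n_1+kn_2$.

For $E\ge1$ and $h=\lfloor\sqrt E\rfloor$,
$$\Big|\sum_{i=1}^h(E-3i^2)\Big|=h\,\big|E-h^2-\tfrac32h-\tfrac12\big|\le3\sum_{i=1}^hi .$$
Apply this with $E=t-l_2^2-\dots-l_k^2$ and sum over $l_2,\dots,l_k$. We obtain
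$$|n_1-2n_2|\le3\sum|l_1|\le3\min\big(n_2,\sqrt{nn_2}\big).$$
Hence $n_1\le5n_2$ and $n/n_2\le(k+5)/t$. The ratio $e(t)=n_2/n_1$ is thus at least $1/5$, and it tends to $1/2$ uniformly as $t/k\to\infty$. Furthermore,
$$\frac{d\log(n_1(t)/t)}{d\log t}=ke(t),\qquad n(t)=(1+ke(t))\,\frac{n_1(t)}t.\tag{11}$$

Put $t_0=k\varrho^2$, so that $n(t_0)=D$. By (A) and (2), $t_0/k\to\infty$. Integrating (11) gives $n(t_0y^{2/k})/D\to y$ for every $y>0$. Therefore the numbers $y_j=(|\ell_j|^2/t_0)^{k/2}$ satisfy $y_{\lceil yD\rceil}\to y$. Since $w_j=(1-y_j^{2\sigma/k})\,k/(2\sigma)$, pointwise convergence follows.

For $j\le D$, put $t'=(1+1/k)|\ell_j|^2$ and $t''=(1+1/k)t_0$. By (11) and $e\ge1/5$,
$$j\le(k+1)\frac{n_1(t')}{t'}\le(k+1)\,y_j^{2/5}\,\frac{n_1(t'')}{t''}\le5y_j^{2/5}n(t'')\le15Dy_j^{2/5}.$$
Thus $0\le w_j\le-\log y_j\le\frac52\log(15D/j)$. This bound and the monotonicity of $w_j$ give the remaining claims. ∎

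It follows that $\omega_{\lceil yD\rceil}(z)\to\omega_z(y)$ in $L_2$, that $\max_j\omega_j=O(\log D)$, and that $(z+o(1))D$ weights are nonzero.

**Lemma 8.** *Assume (A). Fix $\lambda\in[0,\infty]$ and $\iota>0$, and put $x(y)=(1+\iota)x_\lambda((1+\iota)y)$. There are numbers $v_j=(1+o(1))\rho\,x(j/D)$, with the same factor $1+o(1)$ for all $j$, such that independent $\theta_j\sim\mathcal N(0,\varepsilon^2v_j)$ satisfy $\theta\in\Theta(r)$ outside a negligible event. Also $a^2\sim\rho^2DF_\infty/2$.*

*Proof.* Take $v_j$ proportional to $x(j/D)$, with $\sum_jv_j=(1+D^{-1/4})\rho D$. Since $w$ is strictly decreasing, $\int wx>0$. Lemma 7 and $k=o(\log D)$ give
$$\sum_jc_j^2r^2v_j=(1+D^{-1/4})\Big(1-\frac{2\sigma}k\Big(\int wx+o(1)\Big)\Big)\rho D\le(1-D^{-1/4})\rho D .$$
As $\rho D=r^2/\varepsilon^2$, both constraints of $\Theta(r)$ hold in expectation, with relative margin $D^{-1/4}$.

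We have $\sum_jv_j^2=O(\rho^2D)$ and $\max_jv_j=O(\rho\log D)$, and $c_jr=O(1)$ wherever $v_j>0$. By (7), the constraints fail with probability at most $2e^{-c\sqrt D}$, which is negligible.

The sequence $(\varepsilon\sqrt{v_j})$ also lies in $\Theta(r)$. Taking $\lambda=\infty$ gives $2a^2\le(1+\iota+o(1))\rho^2DF_\infty$ for every $\iota>0$. Conversely, (5) with $z=z_\infty$ and the Cauchy–Schwarz inequality give $2a^2\ge(\rho D)^2/\sum_j\omega_j^2\sim\rho^2DF_\infty$. ∎

### Proof of Theorem 1

By passing to subsequences, we may assume that $\kappa_\varepsilon\to\kappa_0$. For any fixed $z$,
$$\sum_j\omega_j(Y_{uj}^2-1)=\mathcal E_u+2\sum_j\omega_j\mu_{uj}\xi_{uj}+\sum_j\omega_j(\xi_{uj}^2-1).\tag{12}$$
For active $u$, (5) and (B) give $\mathcal E_u\ge\sqrt D$. The middle term is normal with variance $O(\mathcal E_u\log D)$. By (A), it is smaller in absolute value than any fixed multiple of $\mathcal E_u$, outside a negligible event.

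**Case 1: $\kappa_0>0$.** Here $\tau\to0$. By Lemma 6 we can choose $\lambda$ with $F_\lambda>\kappa_0$ and $q_\lambda<\liminf m/(ND)$. We use Selector I, taking first $\delta$ small and then $G$ large.

Suppose first that test (6) were applied to every component. For its weights, $\rho D/(2(\sum_j\omega_j^2)^{1/2})\sim a/\sqrt2$. By (7), (12) and (B), its two error probabilities are at most $N^{-1-c}$ and $N^{-(1-\beta)-c}$ when $\delta$ is small. Its Hamming risk is thus $o(1)$. It remains to bound the errors and the cost of screening.

Let $e_u$ be the $u$th unit vector of $\mathbb R^G$. Then $T_u=Y^\top MY-\operatorname{tr}M$, where $M$ is block diagonal with blocks
$$\frac{\omega_j}{g(p_j)}\Big[e_ue_u^\top-(I-\Pi_j)e_ue_u^\top(I-\Pi_j)\Big].$$
The matrix in brackets has trace $p_j$, squared Frobenius norm $g(p_j)$, and operator norm at most one. By (9), Lemma 7 and $g(p_j)\ge\delta$,
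$$\|M\|_F^2=\sum_j\frac{\omega_j^2}{g(p_j)}\le(1+o(1))\frac D{F_\lambda},\qquad\|M\|=O(\log D).$$
Chebyshev's inequality shows that an empty group is flagged with probability $O(1/\log N)$.

Put $C_0=\lceil5/\beta\rceil$. The probability that some group has more than $C_0$ active members is at most $N(2Gs/N)^{C_0}$, which is negligible. Consider an occupied group with at most $C_0$ active members, and let $u$ maximize $\mathcal E_u$ in it. The cross terms $h_j=\sum_{u'\ne u}(\Pi_j)_{uu'}\mu_{u'j}$ satisfy $\sum_j\omega_jh_j^2\le(C_0\vartheta)^2\mathcal E_u$. Hence
$$\mu^\top M\mu=\sum_j\frac{\omega_j}{g(p_j)}\Big[\mu_{uj}^2-\big((1-p_j)\mu_{uj}-h_j\big)^2\Big]\ge\Big(1-\frac{2C_0\vartheta+C_0^2\vartheta^2}\delta\Big)\mathcal E_u .$$
For large $G$, this is at least $(1-\delta)\mathcal E_u$.

The linear term $2\mu^\top M\xi$ has variance $O(\mathcal E_u\log D)$, so it is at least $-\delta\mathcal E_u$ outside a negligible event. The group can then escape flagging only if
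$$\xi^\top M\xi-\operatorname{tr}M\le-(1-3\delta)\rho D.$$
By (7), for small $\delta$ this has probability at most
$$N^{-(1-3\delta)^2\gamma F_\lambda/\kappa_0+o(1)}=o(N^{-\gamma}).$$
The expected number of active components lost in screening is therefore $o(sN^{-\gamma})$.

Steps 1 and 2 use at most $ND\,(q_\lambda+(\delta+1/G)z_\lambda+o(1))$ queries. Given the partition, the groups are independent. By Hoeffding's inequality, only $o(N)$ of them are flagged, outside a negligible event. Step 3 then uses $o(ND)$ queries, and the total is below $m$.

**Case 2: $\kappa_0=0$.** Here $m_\varepsilon(\gamma)\sim2\gamma(1+\tau)\tau^{-2}N\log N$. Choose $\gamma'>\gamma$ and $K\ge1$ with
$$(1+1/K)\,\gamma'/\gamma<\liminf m/m_\varepsilon(\gamma).$$
We use Selector II, taking $\delta$ small in terms of these constants, and then $G$ large.

Note that $\bar\tau\le2K$ and $\bar\tau^2D/\log N\to\infty$. Also $\Omega\sim z_0D$ by (9). By (5), (7) and (12), outside $N$ negligible events,
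$$|V_u-1|\le\delta\bar\tau\quad(u\text{ inactive}),\qquad V_u\ge1+(1-\delta)\tau\quad(u\text{ active}).\tag{13}$$
Consequently every set $\mathcal B$ of at most $B$ components satisfies
$$V_{\mathcal B}\le1+\delta\bar\tau\quad(\mathcal B\text{ empty}),\qquad V_{\mathcal B}\ge1+(1-2\delta)\bar\tau\quad(\mathcal B\text{ occupied}).\tag{14}$$
We condition on such data, so that only the probes are random.

In an empty group, $T_{\mathcal B}/L$ has mean $V_{\mathcal B}$ and variance $O(1/L)$. The group is flagged with probability $O(1/\log N)$.

Now let $\mathcal B$ be occupied, and let $\Sigma$ be the sum of $V_{\mathcal B'}$ over its group. Then $\chi=\|Z\|^2/\Sigma$ has the $\chi_L^2$ law. Regressing $X_\varepsilon(\varphi_{i\mathcal B})$ on $Z_i$ gives
$$T_{\mathcal B}=V_{\mathcal B}\,\chi+\sqrt{V_{\mathcal B}(1-V_{\mathcal B}/\Sigma)}\;\|Z\|\,\zeta,\qquad\zeta\sim\mathcal N(0,1).$$
By (8), for large $G$ we have $\chi\ge(1-\delta\bar\tau)L$ outside a negligible event.

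If the group is not flagged, then $\|Z\|^2=\sum_{\mathcal B'}T_{\mathcal B'}\le(1+2\delta\bar\tau)GL$. This bound does not depend on how strong the other components in the group are. It follows that
$$-\zeta\ge\sqrt{\frac LG}\;\frac{V_{\mathcal B}(1-\delta\bar\tau)-1-2\delta\bar\tau}{\sqrt{V_{\mathcal B}(1+2\delta\bar\tau)}}\ge(1-O(\delta))\sqrt{2\gamma'\log N}.$$
In the last step we used (14) and the fact that the fraction increases with $V_{\mathcal B}$. The constant in $O(\delta)$ depends only on $K$. For small $\delta$, an occupied group is therefore missed with probability $o(N^{-\gamma})$.

By (7) and (14), each test in step 3 has negligible error probability when $C_1$ is large. The bisection trees contain fewer than $2N$ sets, so we may assume that all these tests are correct.

It remains to count queries. Since $H\to\infty$ and $B\le1+\tau/K$, steps 1 and 2 use
$$(1+o(1))\,2\gamma'\frac{NH}B=(1+o(1))\,2\gamma'\,\frac{B+\tau}{\tau^2}N\log N\le(1+o(1))\Big(1+\frac1K\Big)\frac{\gamma'}\gamma\,m_\varepsilon(\gamma)$$
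queries. By Hoeffding's inequality, $o(N/B)$ empty groups are flagged, outside a negligible event. Step 3 then performs $o(N/B)+O(s\log N)$ tests. This is $o(N/B)$ because $\tau=o(N^\beta/\log N)$. Each test costs $O(H)$ queries, so the total is below $m$. ∎

### Proof of Theorem 2

Assume again that $\kappa_\varepsilon\to\kappa_0$, and choose $\lambda\ge0$ with $F_\lambda=\kappa_0$. Take the variances $v_j$ from Lemma 8. The nonzero ones have the form $v_j=\nu b_j$ for $j\le J$, where
$$\nu\sim\frac{(1+\iota)\rho}{z_\lambda A},\qquad b_j=b\Big(\frac{(1+\iota)j}{z_\lambda D}\Big)\ge1 .$$

Fix an $m$-query selector. Enlarge its subspace to contain all $\phi_{uj}$ with $j\le J$, and complete these functions to an orthonormal basis. We consider only patterns with $|\eta|=s$. For them, replacing an output with $|\hat\eta|>2s$ by zero does not increase the loss. So we may assume that $|\hat\eta|\le2s$ always.

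Let $S'$ be a uniform random set of $s-1$ components, and let $U$ be uniform outside $S'$. Give each active component independent coefficients $\theta_{uj}\sim\mathcal N(0,\varepsilon^2v_j)$. Let $P$ be the law with active set $S'$, and $Q$ the law with active set $S'\cup\{U\}$. By symmetry and Lemma 8, the maximal risk of the selector is at least
$$s\,Q(\hat\eta_U=0)-o(1).\tag{15}$$

Under $P$ and given $S'$, the index $U$ is independent of everything the selector does. Therefore
$$P(\hat\eta_U=1)\le\frac{2s}{N-s+1}\to0,\qquad\mathrm E_P\sum_{j\le J}\Pi_{(U,j),(U,j)}\le\frac m{N-s+1}.\tag{16}$$

Let $\mathcal I$ be the divergence $\mathrm{KL}(P\|Q)$ restricted to $(U,\mathcal T)$. Condition on $U$, on $S'$ and on the coefficients in $S'$; this can only increase the divergence. Subtract the known mean and apply Lemma 5. Using $v_j\ge\nu$, (10), (16) and the monotonicity of $b$, we get
$$\mathcal I\le\frac{\nu^2}{4(1+\nu)}\Big[\frac{2m}{N-s+1}+z_\lambda D\int_0^1(b-1/b)^2\Big].\tag{17}$$

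By assumption, $m\le(1-\delta)m_\varepsilon(\gamma)$ for some $\delta>0$. If $\lambda>0$, then $m_\varepsilon(\gamma)\sim NDq_\lambda$. By (4),
$$2q_\lambda+z_\lambda\int_0^1(b-1/b)^2=(z_\lambda A)^2F_\lambda.$$
Since $\rho^2DF_\lambda/4\sim\gamma\log N$, inequality (17) gives
$$\mathcal I\le(1+\iota)^2\Big(1-\frac{2\delta q_\lambda}{(z_\lambda A)^2F_\lambda}+o(1)\Big)\gamma\log N .$$
If $\lambda=0$, then $b\equiv1$ and $\nu\sim(1+\iota)\tau$. In this case (17) gives
$$\mathcal I\le(1+\iota)^2(1-\delta+o(1))\,\gamma\log N.$$
In both cases, $\mathcal I\le(\gamma-c)\log N$ when $\iota$ is small.

The data processing inequality gives
$$P(\hat\eta_U=0)\,\log\frac1{Q(\hat\eta_U=0)}\le\mathcal I+\log2.$$
By (16), it follows that $Q(\hat\eta_U=0)\ge N^{-\gamma+c-o(1)}$. Substitution in (15) completes the proof. ∎

### Proof of Theorem 3

For the upper bound, take $B=1$ and $\bar\tau=\tau$, and condition on (13). Query $L=\lceil(1+\delta')\log s/K_{01}\rceil$ probes of each component, where $\delta'>0$ is small. Flag the component if the mean square of the answers exceeds $1+2\delta\tau$.

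An inactive component is flagged with probability $O(1/\log N)$. By (8), an active component is missed with probability at most
$$\exp\Big\{-L\,\psi\Big(\frac{(1-3\delta)\tau}{1+\tau}\Big)\Big\}.$$
Since $\tau$ is bounded, this is $o(1/s)$ when $\delta$ is small in terms of $\delta'$. Step 3 of Selector II finishes the selection. As before, it uses $o(NL)$ queries outside a negligible event, and each of these concerns one component.

For the lower bound, repeat the proof of Theorem 2 with $\lambda=0$. If $m_U$ queries concern $U$, then $\Delta^{1/2}\Pi\Delta^{1/2}$ has rank at most $m_U$. At least $J-m_U$ eigenvalues of $\Delta^{1/2}(I-\Pi)\Delta^{1/2}$ therefore equal $\nu/(1+\nu)$. The first inequality of Lemma 5 gives
$$\mathcal I\le\psi\Big(\frac\nu{1+\nu}\Big)\frac m{N-s+1}\le(1+o(1))(1+\iota)^2K_{01}\frac mN .$$
The last step uses $\psi(\nu/(1+\nu))=\frac12\int_0^\nu y(1+y)^{-2}dy$. For small $\iota$ we get $\mathcal I\le(1-c)\log s$, and we conclude as in Theorem 2. ∎

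### Proof of Theorem 4

For the upper bound, choose an integer $B\le\tau$ with $B\asymp N^\beta/\log N$. Then (13) and (14) hold with $\bar\tau$ replaced by $1$. Apply step 3 of Selector II, with this value, to all buckets. It performs $O(N/B+s\log N)=O(s\log N)$ tests, each with $O(\log N)$ queries.

For the lower bound, suppose that $m\le(1-\delta)s$. Use the laws $P$ and $Q$ from the proof of Theorem 2 with $\lambda=0$. Relations (15) and (16) still hold.

Condition on $S=S'\cup\{U\}$, and divide the coordinates $Y_{uj}$ with $u\in S$, $j\le J$ by $\sqrt{1+\nu}$. Under $Q$, the resulting data vector $\tilde Y$ is standard normal, and $U$ is uniform on $S$ and independent of $\mathcal T$. Let $\Pi$ now project onto the span of the queries in these coordinates. Let $\Pi_U$ and $y$ be the blocks of $\Pi$ and $\Pi\tilde Y$ indexed by $(U,j)$, $j\le J$.

Both $\mathrm E_Q\operatorname{tr}\Pi_U$ and $\mathrm E_Q\|y\|^2$ are at most $m/s$. By Markov's inequality, the event
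$$\mathcal A=\{\operatorname{tr}\Pi_U\le1-\delta/2,\ \|y\|^2\le4/\delta\}$$
has $Q(\mathcal A)\ge\delta/4$.

Under $Q$ and given $(S,U,\mathcal T)$, the block $\tilde Y_U$ has law $\mathcal N(y,I-\Pi_U)$. Put $\bar\nu=\nu/(1+\nu)$. The likelihood ratio $dP/dQ$ of $(S,U,\mathcal T)$ is
$$\mathrm E_Q\Big[(1+\nu)^{J/2}e^{-\nu\|\tilde Y_U\|^2/2}\,\Big|\,S,U,\mathcal T\Big]=\det(I-\bar\nu\Pi_U)^{-1/2}\exp\Big(-\frac{\bar\nu}2\,y^\top(I-\bar\nu\Pi_U)^{-1}y\Big).$$
On $\mathcal A$ this is at least $e^{-4/\delta^2}$. Hence, by (16),
$$Q(\hat\eta_U=0)\ge\delta/4-e^{4/\delta^2}P(\hat\eta_U=1)=\delta/4-o(1).$$
The claim follows from (15). ∎
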